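# How Far Can the Semidefinite Relaxation for Collision-Free Motion Planning See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely the semidefinite relaxation of Graesdal, Amice, Parrilo and Tedrake is to be tight when its spherical obstacles are placed at random. We consider rest-to-rest motion through a Poisson forest in $\mathbb R^n$, in the limit where the obstacles are small compared to the distance traveled. If that distance is $\tau$ mean free paths, a straight line is collision-free with probability $e^{-\tau}$. We prove three results for the relaxation. First, we find its probability of tightness exactly. This is at least the probability that the straight line meets at most $n-1$ obstacles, with equality for curves that have one free control point. Second, tightness has a sharp threshold in high dimension. For finely parametrized trajectories with a cost on the $k$-th derivative, it lies at $\frac{2k}{2k-1}\,n$ mean free paths, which is $2n$ for minimum energy and $8n/7$ for minimum snap. Third, in fixed dimension, the probability of tightness for minimum-energy curves of unbounded degree decays as $\exp\!\big(-\tau+(3+o(1))(\pi^2(n-1)^2\tau)^{1/3}\big)$.

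## I. Introduction

A sampling-based planner repeatedly asks a steering function to connect two points, and its designer must decide how long these steps can be. For straight-line steering among random obstacles the answer is classical. The chance of success decays exponentially with distance, on the scale of the mean free path.

Graesdal, Amice, Parrilo and Tedrake [1] recently proposed a semidefinite relaxation as a steering function among spherical obstacles. They show that it is tight exactly when additional spatial dimensions offer no cheaper path. They also plot the region of goals for which it is tight, and conclude from experiments on random instances that it mostly uses local information. However, their condition concerns one instance at a time. It does not say how often the relaxation is tight, or how large this region typically is. These questions are delicate because the trajectory depends on the obstacles, and because adding an obstacle can either destroy or restore tightness.

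In this paper, we answer both questions for a Poisson forest of small obstacles. Our main result is an exact law. For a step of $\tau$ mean free paths,
$$\Pr[\text{tight}]\longrightarrow\Pr[\operatorname{Poisson}(\tau)\le N],$$
where $N\ge n-1$ is an independent random integer. Its distribution is explicit, and depends only on the dimension, the cost and the class of curves. The relaxation thus succeeds as often as a straight line that is allowed to ignore $N$ obstacles. We then show that $N$ concentrates in high dimension, and compute where.

The proof counts dual certificates. A tight instance has exactly one, so the probability of tightness is their expected number. We compute this number by changing variables from obstacle centers to contact forces. The averaged Jacobian turns out to be a mixed derivative of a power of the determinant of the dual matrix, so it can be integrated one contact at a time.

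## II. Related Works

The relaxation and its geometric interpretation are from [1]. The optimality certificate that we count is the standard Lagrangian one. Kamm, Terpin and D'Andrea [2] use the same certificate in their solution of the minimum-acceleration problem for a single sphere. Both works analyze deterministic instances.

For general quadratic programs, Beck [3] shows that matrix structure gives tightness when there are few constraints. Burer and Ye [4] and Wang and Kılınç-Karzan [5] give random models that are tight with probability tending to one. Cifuentes, Harris and Sturmfels [6] parametrize the tight instances by multipliers in a spectrahedron, and our change of variables is of this kind. Amelunxen and Bürgisser [7] obtain exact probabilities for the rank of the solution of a Gaussian semidefinite program. None of these results covers random obstacle fields.

Poisson forests have been used to study high-speed flight [8], visibility [9], and visibility along several straight hops [10]. Our counting method is familiar from Poisson–Delaunay mosaics [11]. In particular, our law for one free control point is a gamma law of the type found there and in the earlier work of Miles. Derivatives of powers of determinants were studied by Vere-Jones [12].

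To our knowledge, the probability that a motion planning relaxation is tight has not been computed before, either exactly or asymptotically.

## III. Motion Planning in a Random Forest

### A. Problem Statement

Let $n\ge2$ and $D:=n-1$. A point robot moves from $0$ to $Le_1$ in $\mathbb R^n$ and minimizes
$$\mathcal E(q)=\int_0^1\|q^{(k)}(s)\|^2\,ds .$$
Its derivatives of orders $1,\dots,\ell$ vanish at both ends.

The obstacle centers form a Poisson process of intensity $\lambda$ in $\mathbb R^n$. The radii are $r\varrho_j$, where the $\varrho_j$ are independent copies of a random variable $\varrho\in[\varrho_0,1]$ with $\varrho_0>0$. With $\omega_D$ the volume of the unit ball in $\mathbb R^D$, the *mean free path* is
$$\Lambda:=(\lambda\,\omega_D\,r^D\,\mathbb E\varrho^D)^{-1}.$$
We use the two dimensionless parameters
$$\tau:=L/\Lambda,\qquad\varepsilon:=r/L .$$
As $\varepsilon\to0$ with $\tau$ fixed, the number of obstacles met by the straight line tends to $\operatorname{Poisson}(\tau)$.

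### B. Polynomial Curves

Trajectories are $C^\eta$ piecewise polynomials of degree $d$ on a fixed partition of $[0,1]$, with $\eta\ge0$. Let $\mathcal V$ be the space of scalar curves of this type with zero boundary data. Its dimension $M\ge1$ is the number of free control points.

We assume that $\mathcal E$ is positive definite on $\mathcal V$, and collect an orthonormal basis in $\phi(s)\in\mathbb R^M$. The *kernel* of $\mathcal V$ is
$$K(s,t):=\phi(s)^T\phi(t).$$
The obstacle-free optimum has the form $L\xi(s)e_1$. We assume that $\xi$ is strictly increasing and that $K(t,t)>0$ on $(0,1)$. We write $d\sigma=\xi'(t)\,dt$, a probability measure on $(0,1)$.

These assumptions hold, for example, whenever
$$\ell=k-1\le\eta,\qquad d\ge2k.\tag{1}$$
In that case $(t(1-t))^k\in\mathcal V$, and $\xi$ is the Hermite interpolant, with
$$\xi'(t)=\frac{(2k-1)!}{((k-1)!)^2}\,(t(1-t))^{k-1}.\tag{2}$$

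### C. Semidefinite Relaxation

Every trajectory can be written as $q=L\xi e_1+rY\phi$ with $Y\in\mathbb R^{n\times M}$. Its cost exceeds the obstacle-free cost by $r^2\|Y\|_F^2$.

Write the $j$-th center as $(Lx_j,rz_j)$ with $z_j\in\mathbb R^D$. The triples $(x_j,z_j,\varrho_j)$ form a Poisson process with intensity
$$\frac{\tau}{\omega_D\,\mathbb E\varrho^D}\,dx\,dz\,\Pr(d\varrho),\tag{3}$$
which does not depend on $\varepsilon$. In units of $r$, the position of the robot relative to obstacle $j$ is
$$w_j(s):=\big(\varepsilon^{-1}(\xi(s)-x_j),\,-z_j\big)+Y\phi(s).$$
The relaxation is
$$\begin{aligned}\min\quad&\|Y\|_F^2+\operatorname{tr}Z\\ \text{s.t.}\quad&\|w_j(s)\|^2+\phi(s)^TZ\phi(s)\ge\varrho_j^2\quad\forall j,\ \forall s\in[0,1],\\&Z\succeq0.\end{aligned}\tag{SDP}$$
It is convex in $Y$ and $X=Y^TY+Z$.

This is the program of [1] after the facial reduction in its Section V-C, with the Markov–Lukács conditions written as the pointwise inequalities that they encode. For several segments, [1] constrains only consecutive pairs. This is equivalent, by positive semidefinite completion along the chain of segments [13].

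Setting $Z=0$ gives the original planning problem. We call (SDP) *tight* if it has a minimizer with $Z=0$, and denote the probability of this event by $P_\varepsilon(\tau)$.

## IV. Theoretical Results

We first give the exact law. We then locate the threshold in high dimension, and finally let the class of curves grow. All proofs are in the Appendix.

### A. How Often is the Relaxation Tight?

For contact times $t_1,\dots,t_p\in(0,1)$ and multipliers $\mu\in\mathbb R^p$, define
$$A(\mu):=\sum_{i=1}^p\mu_i\,\phi(t_i)\phi(t_i)^T,\qquad H:=I-A,\qquad h:=\det H,$$
and let $\Omega:=\{\mu\ge0: H(\mu)\succ0\}$. Both $h$ and $\Omega$ depend only on the matrix $\mathbf K:=[K(t_i,t_j)]$. Set $a_0:=1$ and
$$a_p:=\int_{(0,1)^p}\int_\Omega(-1)^p\,\frac{\partial^p\,h^{\,n-1}}{\partial\mu_1\cdots\partial\mu_p}\;d\mu\;d\sigma(t_1)\cdots d\sigma(t_p).\tag{4}$$

**Theorem 1.** *As $\varepsilon\to0$, the probability $P_\varepsilon(\tau)$ converges, uniformly in $\tau>0$, to*
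$$P(\tau):=e^{-\tau}\sum_{p\ge0}a_p\frac{\tau^p}{p!}.\tag{5}$$
*For fixed $\tau$, the $p$-th term is the limiting probability that (SDP) is tight and its trajectory touches exactly $p$ obstacles.*

The uniformity means that no assumption on the density is needed. It suffices that the step is long compared to an obstacle. The distribution of the radii enters only through the mean free path.

Our second result describes the coefficients.

**Theorem 2.** *We have*
$$1=a_0=\dots=a_{n-1}\ge a_n\ge a_{n+1}\ge\cdots,$$
*and $a_p>0$ if and only if $p\le M(n-1)$. Hence there is a random integer $N\in[n-1,\,M(n-1)]$ with $\Pr[N\ge p]=a_p$, and*
$$P(\tau)=\Pr[\operatorname{Poisson}(\tau)\le N],$$
*where the two variables are independent.*

In particular, $P$ is decreasing, although tightness is not a monotone event. For every admissible class of curves,
$$P(\tau)\ge e^{-\tau}\sum_{p=0}^{n-1}\frac{\tau^p}{p!},\tag{6}$$
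with equality when $M=1$. A short step therefore fails with probability $O(\tau^n)$, whereas a straight line fails with probability about $\tau$.

The law also gives the size of the regions plotted in [1, Fig. 3].

**Corollary 1.** *Fix the start. As $r/\Lambda\to0$, the expected volume of the set of goals for which (SDP) is tight, divided by the expected volume visible from the start, tends to*
$$\mathbb E\binom{N+n}{n}\ \ge\ \binom{2n-1}{n}.$$

The table shows rounded values of these two lower bounds.

| | $\tau=1$ | $\tau=2$ | $\tau=4$ | Volume ratio |
|---|---|---|---|---|
| Straight line | 0.37 | 0.14 | 0.02 | 1 |
| (SDP) in $\mathbb R^2$ | 0.74 | 0.41 | 0.09 | 3 |
| (SDP) in $\mathbb R^3$ | 0.92 | 0.68 | 0.24 | 10 |
| (SDP) in $\mathbb R^5$ | 0.996 | 0.95 | 0.63 | 126 |

### B. How Far Does the Relaxation See?

Theorem 2 leaves a factor of $M$ between the extreme values of $N$. In high dimension, a single eigenvalue decides where $N$ lies. Let
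$$\hat\phi:=\phi/\|\phi\|,\qquad C:=\int\hat\phi\hat\phi^T\,d\sigma,\qquad\kappa:=\lambda_{\max}(C)\in[1/M,1].$$
The number $\kappa$ does not depend on $n$.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $\delta\in(0,1)$,*
$$\Pr\big[\,|N-D/\kappa|>\delta D/\kappa\,\big]\le c\,\kappa^{-7}\delta^{-6}D^{-1/2}.$$
*Consequently, as $n\to\infty$, we have $P(\alpha n)\to1$ if $\alpha<1/\kappa$, and $P(\alpha n)\to0$ if $\alpha>1/\kappa$.*

Below the threshold, the relaxation almost always returns a globally optimal path, even though the straight line meets a number of obstacles proportional to $n$.

For example, take minimum energy with one segment. Degree 2 gives $\kappa=1$. For degree 3, the vector $\phi(t)$ is proportional to $(1,\sqrt{5/3}\,(2t-1))$. This gives $\kappa=\sqrt{3/5}\arctan\sqrt{5/3}$, and a threshold near $1.42\,n$.

### C. Refining the Curves

One might hope to extend the reach indefinitely by adding control points. The next result shows that it saturates. Let $H_0^k$ be the Sobolev space on $[0,1]$ with zero boundary data up to order $k-1$. Let $K_\infty$ be its reproducing kernel for $\mathcal E$.

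**Theorem 4.** *Assume (1), and refine $\mathcal V$ so that it becomes dense in $H_0^k$, for instance by letting $d\to\infty$. Then $P(\tau)$ converges to the function $P_\infty(\tau)$ obtained by using $K_\infty$ in (4) and (5), and*
$$\kappa\longrightarrow\frac{2k-1}{2k}.$$

The bound in Theorem 3 does not involve $M$. The threshold is therefore $\frac{2k}{2k-1}\,n$ however the refinement is combined with $n\to\infty$. It equals $2n$, $4n/3$, $6n/5$ and $8n/7$ for costs on velocity, acceleration, jerk and snap.

Finally, we fix the dimension and consider long steps. For a fixed class of curves, Theorem 2 shows that $e^\tau P(\tau)$ is a polynomial of degree $M(n-1)$. With unbounded degree the gain over the straight line is larger, but it remains subexponential.

**Theorem 5.** *Let $k=1$. For all $n\ge2$ and $\tau>0$,*
$$P_\infty(\tau)\le\exp\!\Big(-\tau+3\big(\pi^2(n-1)^2\tau\big)^{1/3}\Big).$$
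*The second term is sharp: for fixed $n$, as $\tau\to\infty$,*
$$\log\big(e^\tau P_\infty(\tau)\big)\sim3\big(\pi^2(n-1)^2\tau\big)^{1/3}.$$

This gives a precise form to the observation in [1] that the relaxation is local. Over long distances, its probability of success has the same exponential rate as that of a straight line.

## V. Conclusion

Among small random obstacles, the relaxation sees a number of mean free paths proportional to the ambient dimension. This suggests a step length for planners that steer with it. It also shows that, in high dimension, refining minimum-snap curves satisfying (1) yields a reach only one seventh larger than that of a single free control point.

All of our results take $\varepsilon\to0$ first, and we give no rate for this limit. They do not directly cover the benchmarks of [1], whose obstacles are comparable in size to the step. We also assume rest-to-rest motion, so that the obstacle-free path is straight. Curved nominal paths, and the analogue of Theorem 5 for $k\ge2$, remain open.

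## Appendix

Throughout, $\phi_i:=\phi(t_i)$ and $[p]:=\{1,\dots,p\}$. We write $G[S]$ for a principal submatrix, $\circ$ for the entrywise product, and $\|A\|$ for the operator norm.

### A. The Multiplier Density

Fix $t_1,\dots,t_p$ and let $F:=h^D$. A subscript $S\subseteq[p]$ on a function denotes the derivative $\prod_{i\in S}(-\partial/\partial\mu_i)$.

On $\Omega$, define $G:=[\phi_i^TH^{-1}\phi_j]\succeq\mathbf K$. The identity $h(\mu-y)=h(\mu)\det(I+G\operatorname{diag}y)$ and the product rule give
$$h_S=h\det G[S]\ge0,\qquad F_S=\sum_{S=S_1\sqcup\dots\sqcup S_D}\ \prod_{a=1}^Dh_{S_a}\ge0.\tag{7}$$
The sum is over ordered partitions into $D$ possibly empty classes.

The set $\Omega$ is bounded, and is closed under decreasing a coordinate toward zero. Since $h$ is affine in each coordinate, (7) shows that every $h_S$, and hence every $F_S$, is nonincreasing in each coordinate on $\Omega$. With Hadamard's inequality,
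$$h_S\le h_S(0)=\det\mathbf K[S]\le\prod_{i\in S}K(t_i,t_i).\tag{8}$$

Let $\mathsf Q_p$ be the measure on $(t_i,\mu_i)_{i\le p}$ with density $F_{[p]}\mathbf 1_\Omega$ with respect to $d\sigma^{\otimes p}\,d\mu$. It is symmetric in the indices and has total mass $a_p$.

**Lemma 1.** *The marginal of $\mathsf Q_{p+1}$ on the first $p$ pairs is at most $\mathsf Q_p$, with equality if $p<D$. Moreover, for $\delta\in(0,1)$,*
$$a_p-a_{p+1}\le\mathsf Q_p\big(\|A\|\ge1-\delta\big)+(1-\delta)^D.\tag{9}$$

*Proof.* Take $y\in\Omega$ and $i\notin S$, and let the ray $y+ue_i$, $u\ge0$, leave $\Omega$ at $y^*$. Integrating along it gives
$$\int_y^{y^*}F_{S\cup\{i\}}\,d\mu_i=F_S(y)-F_S(y^*)\le F_S(y).\tag{10}$$
If $|S|<D$, every term of $F_S$ in (7) contains an undifferentiated factor $h$, which vanishes at $y^*$. In that case (10) is an equality. Applying this with $p+1$ points, $S=[p]$ and $y_{p+1}=0$ proves the first claim.

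It also shows that $a_p-a_{p+1}$ is the integral of $F_{[p]}(\mu,\mu^*_{p+1})$ over the $p+1$ times and the first $p$ multipliers $\mu$. Here $\mu^*_{p+1}$ is the exit value of the last multiplier. We split this integral in two.

Where $\|A(\mu)\|\ge1-\delta$, bound the integrand by $F_{[p]}(\mu,0)$. This gives the first term of (9).

Elsewhere, $(\mu,v)\in\Omega$ for $v:=\delta/K(t_{p+1},t_{p+1})$, so the integrand is at most $F_{[p]}(\mu,v)$. Applying (10) to $\mu_p,\dots,\mu_1$ in turn bounds its integral over $\{\mu:(\mu,v)\in\Omega\}$ by $F(0,v)=(1-\delta)^D$. ∎

*Proof of Theorem 2.* Lemma 1 shows that $a_p$ is nonincreasing and equals 1 for $p\le D$. If $p>MD$, every partition in (7) has a class with more than $M$ elements. Since $\operatorname{rank}G\le M$, we get $a_p=0$.

The entries of $\phi$ are linearly independent in $L^2(\sigma)$. Hence $\det\mathbf K[S]>0$ for a set of $M$-tuples of times of positive measure. A partition into $D$ classes of size $M$ then gives $a_{MD}>0$. The last statement is (5) with $a_p=\Pr[N\ge p]$. ∎

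### B. Proofs for the Exact Law

For obstacles with $x_j\in(0,1)$, put $t_j:=\xi^{-1}(x_j)$. We show that, in the limit, each of them acts only at time $t_j$ and only on the $D$ transverse coordinates. The limiting program, in $Y\in\mathbb R^{D\times M}$ and $Z\succeq0$, is
$$\min\ \|Y\|_F^2+\operatorname{tr}Z\quad\text{s.t.}\quad g_j(Y,Z):=\|Y\phi_j-z_j\|^2+\phi_j^TZ\phi_j-\varrho_j^2\ge0\quad\forall j.\tag{SDP$_0$}$$

A *KKT point* is a feasible $(Y,Z)$ together with finitely supported multipliers $\mu\ge0$ such that
$$\mu_jg_j=0,\qquad Y=\sum_j\mu_j(Y\phi_j-z_j)\phi_j^T,\qquad H(\mu)\succeq0,\qquad H(\mu)Z=0.$$
Expanding the Lagrangian around such a point shows that the cost of any $(Y',Z')$ exceeds the cost of $(Y,Z)$ by
$$\operatorname{tr}\big((Y'-Y)H(Y'-Y)^T\big)+\operatorname{tr}(HZ')+\sum_j\mu_jg_j(Y',Z').\tag{11}$$
So every KKT point is optimal. If $H\succ0$, it is the only minimizer.

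A *certificate* is a KKT point with $Z=0$. Its *contact set* is the support of $\mu$.

**Lemma 2.** *Almost surely, (SDP$_0$) has at most one certificate. If it exists, it has $H\succ0$, and $g_j>0$ outside its contact set. The probability that there is a certificate with $p$ contacts is $e^{-\tau}a_p\tau^p/p!$.*

*Proof.* We use the multivariate Mecke equation [14, Thm. 4.4]. For a Poisson process $\Pi$ with intensity $m$ and a measurable $f\ge0$, it states that
$$\mathbb E\sum_{y_1,\dots,y_p\in\Pi\text{ distinct}}f\big(y,\Pi\setminus\{y_1,\dots,y_p\}\big)=\int\mathbb Ef(y,\Pi)\,dm^{\otimes p}(y).$$

*Change of variables.* Fix $(t_i,\varrho_i)_{i\le p}$. Write nonzero contact forces $f_i\in\mathbb R^D$ as $f_i=\mu_i\varrho_i\nu_i$, with $\mu_i>0$ and $\|\nu_i\|=1$. Define
$$Y:=\sum_if_i\phi_i^T,\qquad\Psi_i(f):=Y\phi_i-\varrho_i\nu_i .$$
Certificates with these $p$ contacts correspond exactly to the solutions of $\Psi(f)=(z_1,\dots,z_p)$ for which $H\succeq0$ and $Y$ avoids all other obstacles.

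Let $B:=\operatorname{diag}\mu$, let $U$ have columns $e_i\otimes\nu_i$, and let $\mathcal N:=[\nu_i^T\nu_j]$. The derivative of $\Psi$ is
$$\Psi'=-(B^{-1}-\mathbf K)\otimes I_D+UB^{-1}U^T .$$
On $\Omega$ we have $\det(B^{-1}-\mathbf K)=h/\det B$ and $(B^{-1}-\mathbf K)^{-1}=B+BGB$. Also, $U^T(T\otimes I_D)U=T\circ\mathcal N$ for every $p\times p$ matrix $T$. The matrix determinant lemma therefore gives
$$|\det\Psi'|=\Big(\frac h{\det B}\Big)^{D}\big|\det\big(I-B^{-1}((B+BGB)\circ\mathcal N)\big)\big|=\frac{h^D\det(G\circ\mathcal N)}{(\det B)^{D-1}}.\tag{12}$$

*Uniqueness.* The set where $h=0$ is null, and so is its image under the smooth map $\Psi$. The critical values of $\Psi$ are null by Sard's theorem. A regular value has countably many preimages, and a fixed $Y$ almost surely touches no obstacle exactly. By the Mecke equation, almost surely every certificate has $H\succ0$, has $G\circ\mathcal N$ nonsingular, and touches only its contact set.

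By (11), two certificates then have the same $Y$, and hence the same contact set. The matrix $G\circ\mathcal N$ is the Gram matrix of the $\nu_i\phi_i^T$ for the inner product $\operatorname{tr}(Y_1H^{-1}Y_2^T)$. These matrices are thus linearly independent, and the multipliers agree as well.

*Counting.* The required probability is now the expected number of certificates with $p$ contacts. By (3), the obstacles violated by any fixed $Y$ have total intensity exactly $\tau$. So $Y$ avoids them all with probability $e^{-\tau}$.

In polar coordinates, $df_i=D\omega_D\varrho_i^D\mu_i^{D-1}\,d\mu_i\,d\nu_i$, where $d\nu_i$ is the uniform probability measure on the sphere. The Mecke equation, the area formula and (12) show that the expected number is
$$e^{-\tau}\frac{\tau^p}{p!}\int\!\!\int_\Omega h^D\,D^p\,\mathbb E_\nu\det(G\circ\mathcal N)\;d\mu\,d\sigma^{\otimes p}.$$

Every term in the expansion of $\det(G\circ\mathcal N)$ is linear in each $\nu_i\nu_i^T$. The expectation is therefore unchanged if each $\nu_i$ is replaced by a uniformly chosen coordinate vector of $\mathbb R^D$. The matrix then splits into $D$ blocks, so by (7),
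$$h^DD^p\,\mathbb E_\nu\det(G\circ\mathcal N)=h^D\sum_{[p]=S_1\sqcup\dots\sqcup S_D}\prod_a\det G[S_a]=F_{[p]}.$$
This is the integrand of (4). ∎

**Lemma 3.** *Fix $\tau$. Almost surely, for all small enough $\varepsilon$, (SDP) is feasible, and it is tight if and only if (SDP$_0$) has a certificate. In that case its trajectory touches exactly the contact set.*

*Proof.* Fix a realization for which the almost sure statements of Lemma 2 hold. We may assume that no $x_j$ equals 0 or 1, and that no $t_j$ is a breakpoint or a zero of $\xi'$.

*Finitely many obstacles matter.* Choose $\beta>0$ with $\beta K(t_j,t_j)>1$ for the finitely many $j$ that have $x_j\in(0,1)$ and $\|z_j\|\le1$. For small $\varepsilon$, the point $(Y,Z)=(0,\beta I)$ satisfies every constraint strictly. So minimizers exist, and they cost at most $\beta M$.

Choose $R$ such that $\|Y\phi(s)\|\le R$ for all $s$ whenever $\|Y\|_F^2\le\beta M$. For small $\varepsilon$, such a $Y$ strictly avoids every obstacle outside the finite set
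$$J:=\{j:x_j\in(0,1),\ \|z_j\|\le R+1\}.$$
Discarding the obstacles outside $J$ does not change the minimizers.

*Optimality conditions.* The remaining program is convex in $(Y,X)$ and has a Slater point. By Lagrange duality [15, Sec. 8.3], there are finite nonnegative measures $m_j$ on $[0,1]$ such that each minimizer $(Y_\varepsilon,Z_\varepsilon)$ minimizes the Lagrangian over all $Y$ and all $Z\succeq0$. Each $m_j$ is supported on times where constraint $j$ is active. Thus
$$H_\varepsilon:=I-\sum_{j\in J}\int\phi\phi^Tdm_j\succeq0,\qquad H_\varepsilon Z_\varepsilon=0,\qquad Y_\varepsilon=\sum_{j\in J}\int w_j\phi^Tdm_j.\tag{13}$$

*Passing to the limit.* Take any sequence $\varepsilon\to0$ and any minimizers. At an active time $s$ we have $\|w_j(s)\|\le1$. Hence $\xi(s)-x_j=O(\varepsilon)$ and $s\to t_j$. Since $H_\varepsilon\succeq0$ and $K(t_j,t_j)>0$, the masses of the $m_j$ are bounded.

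Pass to a subsequence along which these masses, $Y_\varepsilon$ and $Z_\varepsilon$ converge. Call the limits of the masses $\mu_j$, the limit of the last $D$ rows of $Y_\varepsilon$ $Y$, and the limit of $Z_\varepsilon$ $Z$.

An active time minimizes the slack of its constraint. Differentiating in $s$ shows that $\varepsilon^{-1}\xi'(s)$ times the first coordinate of $w_j(s)$ is bounded. So at active times,
$$w_j(s)\to(0,\,Y\phi_j-z_j).$$
It follows that $g_j(Y,Z)=0$ for each $j$ that is active infinitely often, and that (13) converges to the remaining KKT conditions.

By the intermediate value theorem, the first coordinate of $w_j$ vanishes at some time, and this time tends to $t_j$. Evaluating the constraint there gives $g_j(Y,Z)\ge0$ for $j\in J$. The choice of $R$ handles all other $j$. Hence $(Y,Z,\mu)$ is a KKT point.

*Conclusion.* If (SDP) is tight along a sequence $\varepsilon\to0$, we can take $Z_\varepsilon=0$, and the limit is a certificate.

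Conversely, suppose that a certificate exists. It is the only minimizer of (SDP$_0$), so every limit as above has $Z=0$. By Lemma 2, the limit is that certificate, including its multipliers. Along the subsequence, $H_\varepsilon$ is then eventually positive definite, which forces $Z_\varepsilon=0$. Obstacles with $\mu_j>0$ are eventually touched, and those with $g_j>0$ eventually are not. Every sequence of minimizers has such a subsequence, so these statements hold for all small $\varepsilon$. ∎

**Lemma 4.** *For each $m\ge1$ there is a constant $c_m$ such that $P_\varepsilon(\tau)\le c_m\tau^{-m}$ for all $\varepsilon>0$ and $\tau\ge2$.*

*Proof.* Constants may depend on $m$, $n$, $k$, $\varrho_0$ and the class of curves. Let $\theta:=\tau^{-m-1}$, and consider the two end pieces of length $\theta L$ of the straight line.

In a tight instance, no obstacle has the start or the goal in its interior. The expected number of obstacles that meet a given end piece without containing its outer endpoint is $\tau\theta$. So, outside an event of probability $2\tau^{-m}$, a tight instance has both end pieces free.

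The function $K(s,s)$ is continuous, piecewise polynomial and positive on $(0,1)$, and $\xi$ is Lipschitz. Hence $K(s,s)\ge\tau^{-c}$ whenever $\theta\le\xi(s)\le1-\theta$, for some constant $c$. When the end pieces are free, $(0,\tau^cI)$ is therefore feasible, and every optimal $Y$ has $\|Y\|_F^2\le M\tau^c$.

Choose a fixed net of at most $\tau^{c'}$ matrices such that each $Y$ in this ball has a net point $Y'$ with $\sup_s\|(Y-Y')\phi(s)\|\le\varrho_0/2$. If $Y$ is collision-free, then $Y'$ avoids the obstacles after their radii are halved.

The trajectory of $Y'$ crosses every hyperplane orthogonal to $e_1$ between start and goal. By Fubini's theorem, it meets at least $2^{-D}\tau$ halved obstacles in expectation. A union bound gives
$$P_\varepsilon(\tau)\le2\tau^{-m}+\tau^{c'}\exp(-2^{-D}\tau).\qquad∎$$

*Proof of Theorem 1.* Lemmas 2 and 3 give both statements for fixed $\tau$.

For uniformity, let $\varepsilon_i\to0$ and $\tau_i\to\tau\in[0,\infty)$, and couple the processes (3) monotonically in $\tau$. Almost surely, the process for $\tau_i$ eventually agrees with that for $\tau$ on each bounded window. The proof of Lemma 3 depends only on the points in the window $-1\le x\le2$, $\|z\|\le R+1$, since all others are inactive once $1/\varepsilon>R+1$. Hence $P_{\varepsilon_i}(\tau_i)\to P(\tau)$.

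Since $P$ is continuous, the convergence is uniform on bounded intervals. Lemma 4 extends this to all $\tau$. ∎

*Proof of Corollary 1.* By isotropy, the expected volume of the tight region is
$$n\omega_n\Lambda^n\int_0^\infty P_{r/(\tau\Lambda)}(\tau)\,\tau^{n-1}d\tau .$$
For the visible region, the probability in the integrand is $\exp(-\tau-\lambda\omega_nr^n\mathbb E\varrho^n)$, which tends to $e^{-\tau}$. Lemma 4 with $m=n+1$ justifies dominated convergence. The ratio therefore tends to
$$\sum_pa_p\binom{p+n-1}{p}=\mathbb E\sum_{p=0}^N\binom{p+n-1}{p}=\mathbb E\binom{N+n}{n}.$$
The inequality follows from $N\ge n-1$. ∎

### C. Proofs for the Threshold

In this subsection, $c$ denotes absolute constants. Enlarging $c$ makes Theorem 3 trivial for $D<4$, so we assume $D\ge4$.

**Lemma 5.** *For all $p\ge D$,*
$$\int\Big\|\frac DpA-C\Big\|_F^6\,d\mathsf Q_p\le cD^{-3/2}.$$

*Proof.* Let $u_i:=D\mu_iK(t_i,t_i)$ and $X_i:=u_i\hat\phi(t_i)\hat\phi(t_i)^T$, so that $\frac DpA=\frac1p\sum_iX_i$. Put $b:=\lfloor\sqrt D\rfloor$.

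The mean of the $X_i$ is the average of their means over all $b$-element subsets. By convexity, symmetry and Lemma 1, the integral is at most
$$\int\Big\|\frac1b\sum_{i\le b}X_i-C\Big\|_F^6\,d\mathsf Q_b.\tag{14}$$

With $b$ points, each of the $D^b$ partitions in (7) has at least $D-b$ empty classes. Each empty class contributes a factor $h\le e^{-\operatorname{tr}A}=e^{-\sum_iu_i/D}$. We bound the other factors by (8). In the variables $u_i$, the density of $\mathsf Q_b$ is then at most
$$e^{-\beta\sum_iu_i},\qquad\beta:=1-b/D\ge\tfrac12 .$$
Since $\beta^{-b}\le e^2$, the measure $\mathsf Q_b$ is at most $e^2$ times the law of independent variables $t_i\sim\sigma$ and $u_i\sim\operatorname{Exp}(\beta)$.

Under that law, $\|X_i\|_F=u_i$ and $\mathbb EX_i=C/\beta$, which is within $2D^{-1/2}$ of $C$. Expand $\|\sum_i(X_i-C/\beta)\|_F^6$ into products of inner products. Terms in which some index appears only once have mean zero. There are at most $cb^3$ other terms, each with bounded mean. So (14) is at most $cb^{-3}+cD^{-3}\le cD^{-3/2}$. ∎

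*Proof of Theorem 3.* Lemma 5 and Markov's inequality give, for $p\ge D$,
$$\mathsf Q_p\Big(\Big|\tfrac Dp\|A\|-\kappa\Big|\ge\tfrac{\kappa\delta}2\Big)\le c(\kappa\delta)^{-6}D^{-3/2}.\tag{15}$$

First let $p>(1+\delta)D/\kappa$. On $\Omega$ we have $\|A\|<1$, so
$$\tfrac Dp\|A\|<\frac\kappa{1+\delta}\le\kappa(1-\delta/2).$$
The event in (15) thus carries all the mass of $\mathsf Q_p$, and (15) bounds $a_p=\Pr[N\ge p]$.

Next let $D\le p<(1-\delta)D/\kappa$. If $\|A\|\ge1-\delta/2$, then $\frac Dp\|A\|\ge\kappa(1+\delta/2)$. By (9), applied with $\delta/2$, and (15),
$$\Pr[N=p]\le c(\kappa\delta)^{-6}D^{-3/2}+e^{-\delta D/2}\le c(\kappa\delta)^{-6}D^{-3/2}.$$
Since $N\ge D$, summing over at most $D/\kappa$ values of $p$ proves the bound. The statement about $P(\alpha n)$ follows from Theorem 2 and the law of large numbers for Poisson variables. ∎

*Proof of Theorem 4.* The function $K(\cdot,t)$ is the orthogonal projection of $K_\infty(\cdot,t)$ onto $\mathcal V$. So $K\to K_\infty$ pointwise, while $\sigma$ remains fixed by (2).

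For fixed times, the sets $\Omega$ eventually lie in a common box. Their indicators converge off the null set where the limiting $h$ vanishes, and the polynomial integrand in (4) converges. The inner integral is at most 1 by (10). Dominated convergence gives the convergence of each $a_p$, and then of $P$.

The number $\kappa$ is the top eigenvalue of the integral operator on $L^2(\sigma)$ with kernel
$$\frac{K(s,t)}{\sqrt{K(s,s)K(t,t)}}.$$
These kernels are bounded by 1 and converge pointwise, so the operators converge in norm. It remains to find the top eigenvalue of the limit. For $k=1$, this is the kernel of Anderson and Darling [16].

The kernel $K_\infty$ is the Green's function of $(-1)^kd^{2k}/dt^{2k}$ with clamped ends. Boggio's formula [17, Lemma 2.27], rescaled to $[0,1]$, reads
$$K_\infty(s,t)=\frac1{((k-1)!)^2}\int_0^{s(1-t)}u^{k-1}(u+t-s)^{k-1}\,du\qquad(s\le t).$$
Thus $K_\infty>0$ on $(0,1)^2$, and
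$$K_\infty(t,t)=\frac{(t(1-t))^{2k-1}}{(2k-1)((k-1)!)^2}.$$

Let $\psi(t):=(t(1-t))^k$. Since $(-1)^k\psi^{(2k)}=(2k)!$, we have $\int_0^1K_\infty(s,t)\,dt=\psi(s)/(2k)!$. By (2), the quantity $\psi(t)\xi'(t)/K_\infty(t,t)$ is the constant $(2k-1)(2k-1)!$.

Hence $\psi(t)/\sqrt{K_\infty(t,t)}$ is a bounded positive eigenfunction, with eigenvalue
$$\frac{(2k-1)(2k-1)!}{(2k)!}=\frac{2k-1}{2k}.$$
The kernel is positive, so by Schur's test this eigenvalue is the norm of the operator. ∎

### D. Proof for Long Steps

*Proof of Theorem 5.* Now $\sigma$ is Lebesgue measure and $K=K_\infty$. Appendix A applies unchanged, with $\phi$ an orthonormal basis of $H_0^1$. The set $\Omega$ consists of the $\mu\ge0$ such that $\sum_i\mu_if(t_i)^2<\mathcal E(f)$ for all nonzero $f\in H_0^1$.

Both bounds use the same test function, a cycloid. For $\theta\in[0,\pi]$, put
$$t=\frac{2\theta-\sin2\theta}{2\pi},\qquad\psi(t)=\sin^2\theta .$$
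Then $dt=\frac2\pi\sin^2\theta\,d\theta$, $\psi'(t)=\pi\cot\theta$ and $\mathcal E(\psi)=\pi^2$. Choosing $\psi$ is an extremal eigenvalue problem of the type studied in [18]. A similar cube-root optimization governs random convex polygons [19].

We also use Fredholm's expansion. Let $W\ge0$ satisfy $\int K(t,t)W(t)\,dt<\infty$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the form $\int f^2W\,dt$ relative to $\mathcal E$. Then
$$\sum_{m\ge0}E_mz^m=\prod_j(1+\gamma_jz),\qquad E_m:=\frac1{m!}\int\det[K(t_i,t_j)]_{i,j\le m}\prod_{i\le m}W(t_i)\,dt.\tag{16}$$

*Upper bound.* Let $W:=\pi^2/\psi^2$. It grows like $t^{-4/3}$ at zero, and symmetrically at one, so (16) applies.

Testing with $\psi$ shows that $\Omega$ lies in the simplex $\{\mu\ge0:\sum_i\mu_i/W(t_i)<1\}$, whose volume is $\prod_iW(t_i)/p!$. By (7) and (8),
$$a_p\le\sum_{p_1+\dots+p_D=p}E_{p_1}\cdots E_{p_D}.$$

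For a smooth $f$ with compact support in $(0,1)$, write $f=g(\theta)\sin\theta$. Then $\int f^2W\,dt=2\pi\int g^2d\theta$, and integration by parts gives
$$\mathcal E(f)=\frac\pi2\int(g'+g\cot\theta)^2\,d\theta=\frac\pi2\int\big(g'^2+g^2\cot^2\theta+g^2\csc^2\theta\big)\,d\theta\ge\frac\pi2\int g'^2\,d\theta .$$
By the min–max principle, $\gamma_j\le4/j^2$. So for every $z>0$,
$$a_pz^p\le\prod_j\Big(1+\frac{4z}{j^2}\Big)^D=\Big(\frac{\sinh2\pi\sqrt z}{2\pi\sqrt z}\Big)^D\le e^{2\pi D\sqrt z}.$$
Substituting into (5) gives $e^\tau P_\infty(\tau)\le\exp(2\pi D\sqrt z+\tau/z)$. The choice $z=(\tau/\pi D)^{2/3}$ yields the stated bound.

*Lower bound.* Let $\chi:=-\psi''/\psi=\frac{\pi^2}2\sin^{-6}\theta$, so that $\int_0^1\chi^{1/3}dt=(4\pi^2)^{1/3}$. For smooth compactly supported $f$,
$$\mathcal E(f)-\int\chi f^2\,dt=\int\psi^2\big((f/\psi)'\big)^2dt\ge0 .$$
The inequality $\int\chi f^2\le\mathcal E(f)$ extends to $H_0^1$ by density.

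Fix $\delta\in(0,\frac12)$. Split $[\delta,1-\delta]$ into intervals $J$ of equal length $\Delta$, and put $m_J:=(1-\delta)\int_J\chi$. Consider configurations whose times all lie in these intervals, and whose multipliers sum to at most $m_J$ in each $J$.

If $\mathcal E(f)=1$, then $|f|\le\frac12$, and $f^2$ varies by at most $\sqrt\Delta$ on each $J$. For $\Delta$ small enough, it follows that
$$\|A\|\le1-\delta+\sqrt\Delta\sum_Jm_J\le1-\frac\delta2,\qquad\operatorname{tr}A\le\frac14\sum_Jm_J .$$
These configurations therefore lie in $\Omega$. They satisfy $h\ge\exp(-2\operatorname{tr}A/\delta)\ge h_0$, where $h_0>0$ depends only on $\delta$. Since $G\succeq\mathbf K$, (7) gives $h_S\ge h_0\det\mathbf K[S]$.

The spaces $H_0^1(J)$ are orthogonal subspaces of $H_0^1$. Thus $\mathbf K$ dominates the block-diagonal matrix formed from their kernels, and $\det\mathbf K[S]$ is at least the product of the block determinants. On one interval, with $W=1$, the eigenvalues are $(\Delta/\pi j)^2$. So (16) gives $E_m=\Delta^{2m}/(2m+1)!$ there.

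Choose integers $p_J\ge1$ and let $p:=D\sum_Jp_J$. In (4) and (7), keep only the partitions and configurations in which each class has exactly $p_J$ times in each $J$, with multipliers summing to at most $m_J/D$. There are $p!/\prod_J(p_J!)^D$ ways to assign the indices to classes and intervals. Each group of multipliers ranges over a simplex of volume $(m_J/D)^{p_J}/p_J!$. Hence
$$a_p\frac{\tau^p}{p!}\ge h_0^D\prod_J\left(\frac{y_J^{\,p_J}}{(2p_J+1)!\;p_J!}\right)^D,\qquad y_J:=\frac{\tau\Delta^2m_J}D .$$

Take $p_J=\lceil(y_J/4)^{1/3}\rceil$. By Stirling's formula, each fraction equals $\exp\big((3+o(1))(y_J/4)^{1/3}\big)$ as $\tau\to\infty$. Hölder's inequality gives $(\Delta^2m_J)^{1/3}\ge(1-\delta)^{1/3}\int_J\chi^{1/3}$. Therefore
$$\liminf_{\tau\to\infty}\frac{\log\big(e^\tau P_\infty(\tau)\big)}{\tau^{1/3}}\ge3\Big(\frac{(1-\delta)D^2}4\Big)^{1/3}\int_\delta^{1-\delta}\chi^{1/3}dt .$$
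As $\delta\to0$, the right-hand side tends to $3(\pi^2D^2)^{1/3}$, which matches the upper bound. ∎
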